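\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\vth}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

{\LARGE\bf An exact minimax bound for sequentially sampled\\[2mm]
stochastic Hodgkin-Huxley systems}

\vskip8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract:}
A Hodgkin-Huxley neuron with known initial state receives the input $\vth\,dt+dX_t$, where $X$ is an Ornstein-Uhlenbeck process with known volatility and unknown backdriving force. H\"opfner showed that a continuous record of the membrane potential up to time $n$ determines $\vth$ at rate $n^{3/2}$. We allow instead $N$ noise-free readings of the potential. The time of each reading may depend on the earlier readings, and the experiment may last arbitrarily long. We prove that the best possible rate is $N^{3/4}$, and we find the exact local asymptotic minimax bound over all such designs and all estimators. One sequence of designs and estimators attains the bound at every parameter value.

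\section{Introduction}

Inference for a neuron usually has to rely on the membrane potential $V$, since the gating variables $u=(u_1,u_2,u_3)$ and the input are hidden. We consider the stochastic Hodgkin-Huxley system
\begin{equation}\label{model}
\left\{\begin{array}{l}
dV_t=dY_t-F(V_t,u(t))\,dt\;,\qquad \dot u_j(t)=f_j(V_t,u(t)),\quad j=1,2,3,\\[1mm]
Y_t=\vth t+X_t\;,\qquad dX_t=-\tau X_t\,dt+\sqrt c\,dW_t\;,
\end{array}\right.
\end{equation}
with the classical functions $F$ and $f_j$ recalled in section 2. The parameter $\theta=(\vth,\tau)\in\Theta:=\R\times(0,\infty)$ is unknown. Throughout, $c>0$ and the starting point of $\X_t:=(V_t,u(t),X_t)$ are fixed and known.

Ergodic properties of such systems are due to H\"opfner, L\"ocherbach and Thieullen \cite{HLT} and H\"opfner \cite{H23}. A continuous record of $V$ determines $Y$. Holbach \cite{Hol} uses this for periodic signals. H\"opfner \cite{H21} uses it to prove local asymptotic normality for \eqref{model}, and gives an efficient estimator of $\vth$ whose error at time $n$, multiplied by $n^{3/2}$, tends in law to $\cN(0,3c/\tau^2)$. The same rate occurs for the mean of a moving average with a unit root, see Davis and Song \cite{DS}. For diffusions observed on a prescribed grid we mention Gobet \cite{Gob} and, for degenerate and partially observed systems, Ditlevsen and Samson \cite{DiS} and Fukasawa and Ogihara \cite{FO}. These papers do not optimize the observation times.

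The present paper asks how much of the fast rate of \cite{H21} can be obtained from a finite number $N$ of readings. The experimenter chooses the time of each reading in view of the previous ones and has unlimited time. If $Y$ itself could be read, one late reading would give any desired accuracy. For readings of $V$ there is a barrier, and we determine it exactly.

Let $K_s$ denote the derivative of the accumulated ionic current $\int F\,dt$ with respect to the potential at time $s$, see \eqref{K}. It includes the delayed response of the gates, so it depends on the future of the path. With $\mu_\theta$ the invariant law of $\X$, put
\begin{equation}\label{const}
\gamma_\theta(\xi):=E_{\theta,\xi}\big(K_0^2\big),\qquad
\Gamma(\theta):=\Big(\int\gamma_\theta^{1/3}\,d\mu_\theta\Big)^3,\qquad
I(\theta):=\frac{8\sqrt{105}}{27}\;\frac{\sqrt\tau}{c\,\Gamma(\theta)^{3/4}}\;.
\end{equation}
We show that $0<\Gamma(\theta)<\infty$ and prove the following.

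$i)$ For every $\theta$ and every continuous, bounded and subconvex loss $L$,
\begin{equation}\label{bound}
\lim_{C\to\infty}\liminf_{N\to\infty}\;\inf\;\sup_{|h|\le C}
E_{(\vth+hN^{-3/4},\,\tau)}\,L\big(N^{3/4}(\vth^*-\vth)-h\big)\;\ge\;\int L\,d\cN\big(0,1/I(\theta)\big).
\end{equation}
The infimum extends over all sequential designs with $N$ readings and all estimators $\vth^*$.

$ii)$ There are designs and estimators $\wh\vth_N$, not depending on $\theta$, such that $N^{3/4}(\wh\vth_N-\vth_N)$ tends in law to $\cN(0,1/I(\theta))$ under every sequence $(\vth_N,\tau_N)\to\theta\in\Theta$. Hence \eqref{bound} is an equality.

The following heuristic explains \eqref{const}. A gap of length $\Delta$ hides a part of $\int F\,dt$ whose variance is about $cK^2\Delta^3/12$. The best local sampling frequency is therefore proportional to $\gamma_\theta(\X_t)^{1/3}$. This type of allocation goes back to Sacks and Ylvisaker \cite{SY}; see also Hofmann, M\"uller-Gronbach and Ritter \cite{HMR} for adaptive step sizes and Altmeyer \cite{Alt} for integral functionals. If the mean frequency near time $t$ is $\rho(t)$, then an estimator $\int w\,dY$ with $\int w=1$, computed from the readings, has variance about
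$$
\frac c{\tau^2}\int\dot w^2+\frac{c\,\Gamma}{12}\int\frac{w^2}{\rho^2}\;,\qquad\text{where}\quad\int\rho=N .
$$
Minimizing over $w$ and $\rho$ leads to an inequality of Sz.-Nagy \cite{Nagy} and gives $N^{-3/2}/I(\theta)$.

The main work is the lower bound. A design may mix very dense and very sparse stretches, and it may react to the data in any way. We show that a change of $\vth$ can be largely concealed by deforming the path between the readings. This bounds the curvature of the log-likelihood for typical data, so the deformation is allowed to depend on the whole realized design. The idea is a finite-difference form of the missing information principle (Louis \cite{Lou}), with an optimized choice of the missing data as in Meng and van Dyk \cite{MvD}.

Section 2 collects properties of the system \eqref{model}. Section 3 treats the sequential experiment: $i)$ is theorem 1 in section 3.3, and $ii)$ is theorem 2 in section 3.5. Section 4 computes how many readings are needed to match the continuous record of \cite{H21}.

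\section{Functionals of the Hodgkin-Huxley system}

As in \cite{H21} we use the constants of Izhikevich \cite{Izh}:
$$
F(v,u)=36u_1^4(v+12)+120u_2^3u_3(v-120)+0.3(v-10.6),\qquad f_j(v,u)=\alpha_j(v)(1-u_j)-\beta_j(v)u_j,
$$
$$
\alpha_1=\frac{0.1-0.01v}{e^{1-0.1v}-1},\quad \alpha_2=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},\quad \alpha_3=0.07e^{-v/20},
$$
$$
\beta_1=0.125e^{-v/80},\quad \beta_2=4e^{-v/18},\quad \beta_3=\frac1{e^{3-0.1v}+1}.
$$
States are written $\xi=(v,u,x)\in\R\times[0,1]^3\times\R$. The rates $\alpha_j,\beta_j$ are positive and real analytic, and each of their derivatives is $O(e^{|v|/18})$. We have $r_j:=\alpha_j+\beta_j\ge r$ for some $r>0$. The function $F$ is affine in $v$, with bounded coefficients and slope at least $0.3$.

Every continuous path $V$ starting at $V_0$ determines gating variables $u[V]$ and
$$
Y_t[V]:=X_0+V_t-V_0+\int_0^tF(V,u[V])\,ds .
$$
Variation of constants gives, for continuous $\phi$ with $\phi_0=0$,
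\begin{equation}\label{K}
\begin{aligned}
&\frac{d}{dh}\Big|_{h=0}Y_t[V+h\phi]=\phi_t+\int_0^tK_s^t\,\phi_s\,ds,\\
&K_s^t:=\partial_vF(V_s,u(s))+\sum_j\partial_vf_j(V_s,u(s))\int_s^t\partial_{u_j}F(V_y,u(y))\,e^{-\int_s^yr_j(V)}\,dy .
\end{aligned}
\end{equation}
We put $K_s:=K_s^\infty$.

The drift $\vth-F-\tau X$ of $V$, with $X_t=Y_t[V]-\vth t$, is continuous in time along every continuous path. So the law of $V$ on $[0,n]$ is equivalent to the law of $V_0+\sqrt c\,W$, which we call Wiener measure (\cite{LS}, theorem 7.7). Let $e^{\ell_\theta}$ be the Girsanov density. Put $\Phi(v,u):=\int_0^vF(y,u)\,dy$ and $H_\vth:=(F-\vth)^2-2\sum_jf_j\,\partial_{u_j}\Phi-c\,\partial_vF$. It\^o's formula for $X^2$ and for $\Phi$ removes the stochastic integrals:
\begin{equation}\label{density}
-2c\,\ell_\theta(V)=\tau^2\!\int_0^n\!X_t^2\,dt+\tau(X_n^2-X_0^2-cn)+2\big[\Phi(V,u)-\vth V\big]_0^n+\int_0^n\!H_\vth(V,u)\,dt .
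\end{equation}
Thus $\ell_\theta$ is a smooth functional of the continuous path $V$.

\medskip
{\bf Lemma 1:} Let $V$ be continuous and nowhere differentiable, and let $p_0,\dots,p_3$ be $C^1$ functions on an open interval in $(0,\infty)$. If $p_0\partial_vF+\sum_jp_j\partial_vf_j$ vanishes there along $(V,u[V])$, then $p_0,\dots,p_3$ vanish.

{\bf Proof:} Put $G(t,v):=p_0(t)F(v,u(t))+\sum_jp_j(t)f_j(v,u(t))$. Suppose $\partial_v^kG(t,V_t)\equiv0$. If $\partial_v^{k+1}G(t,V_t)\ne0$ for some $t$, the implicit function theorem makes $V$ differentiable near $t$. So all derivatives of order $k\ge1$ vanish, and $G(t,\cdot)$ is constant by analyticity. For $t>0$ we have $u(t)\in(0,1)^3$. Hence, as $v\to-\infty$, the functions $|f_2|,|f_3|,|f_1|,|F|$ have the distinct exact orders $e^{-v/18},e^{-v/20},e^{-v/80},|v|$. All four coefficients must be zero.\halmos

\medskip
Positive Harris recurrence of $\X$ is known \cite{HLT,H23}. We need a rate which is locally uniform in $\theta$, so we include a proof. In the rest of this section $\theta$ ranges over a compact set, and all constants are uniform over this set.

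\medskip
{\bf Lemma 2:} There are $\kappa>0$ and $C_0\ge2$ such that $\Psi(\xi):=\exp(|v-x|+C_0|x|)$ has the following properties.

a) $E_{\theta,\xi}\sup_{t\le s\le t+1}\Psi(\X_s)^p\le C_p\,\Psi(\xi)^{p\,e^{-\kappa t}}$ for all $p\ge1$.

b) There is a unique invariant law $\mu_\theta$. It is weakly continuous in $\theta$, and
$$
|E_{\theta,\xi}\,g(\X_t)-\mu_\theta(g)|\le Ce^{-\kappa t}\Psi(\xi)\qquad\text{whenever } |g|\le\Psi .
$$

{\bf Proof:} 1) The process $U=V-X$ solves $\dot U=\vth-F(U+X,u)$, so $\frac d{dt}|U|\le-0.3|U|+C(1+|X|)$. Write $X_t=e^{-\tau t}x+X_t^0$. For large $C_0$ and small $\kappa$ we get
\begin{equation}\label{lyap}
\log\Psi(\X_t)\le e^{-\kappa t}\log\Psi(\xi)+C\Big(1+|X_t^0|+\int_0^te^{-0.3(t-s)}|X_s^0|\,ds\Big).
\end{equation}
The suprema of $|X^0|$ over unit intervals are uniformly sub-Gaussian. This gives a).

2) We claim that the law of $\X_1$ is continuous in $(\theta,\xi)$ in total variation. Write $V=v+\omega$. By \eqref{density} and Scheff\'e's lemma, the law of $\omega$ is continuous in total variation. The state $\X_1$ is a $C^1$ function of $\omega$, and this function and its derivative are jointly continuous in $(\theta,\xi,\omega)$.

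The derivative is onto $\R^5$ for almost every $\omega$. Indeed, suppose a linear combination of $V_1$, $u(1)$ and $\int_0^1F$ has derivative zero. The coefficient of $V_1$ vanishes, since the other derivatives are given by densities. These densities combine to an expression as in lemma 1, so the other coefficients vanish too.

Now use stratification, as in \cite{DLS}. Expand $\omega$ in the Schauder basis, partition the path space according to five coordinates with nonzero Jacobian, and condition on the remaining coordinates. The inverse function theorem and a change of variables in $\R^5$ prove the claim.

3) Let $\xi_*=(0,u_*,0)$ with $u_{*,j}=\alpha_j(0)/r_j(0)$. By 2) there is an open neighbourhood $O$ of $\xi_*$ such that, for each $\theta$, the laws of $\X_1$ from any two points of $O$ are within $1/2$ in total variation.

Given $\xi$, consider the path $V_t=(1-t)v+y\,t(1-t)$ on $[0,1]$, continued by $0$ on $[1,k]$. Then $|u_j(k)-u_{*,j}|\le e^{-r(k-1)}$. The value $X_k$ is continuous in $y$ and tends to $\pm\infty$ as $y\to\pm\infty$, so it vanishes for some $y$. Since the law of $V$ has full support, there is one $k$ with $P_{\theta,\xi}(\X_k\in O)>0$ for all $(\theta,\xi)$. This probability is lower semicontinuous, hence bounded below on compacts.

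4) The transition kernel $\Pi$ at time $k+1$ therefore satisfies $\Pi\Psi\le\frac12\Psi+C_1$, and the total variation distance between $\Pi(\xi,\cdot)$ and $\Pi(\xi',\cdot)$ is at most $1-\alpha<1$ on $\{\Psi\le8C_1\}$. Under these two conditions Harris' theorem \cite{Hai} gives a unique invariant law and geometric convergence in the $\Psi$-weighted norm, with constants depending only on $C_1$ and $\alpha$. Together with a) this is the estimate in b), after decreasing $\kappa$. Weak continuity of $\mu_\theta$ follows because the convergence is uniform in $\theta$.\halmos

\medskip
{\bf Lemma 3:} a) There is a process $K^*$, whose suprema over unit intervals are bounded in every $L^p$, such that $|K_s^t|\le K_s^*$ and $|K_s-K_s^t|\le K_s^*e^{-r(t-s)/2}$.

b) $\gamma_\theta(\xi)$ is jointly continuous, and $\gamma_\theta(\xi)\le Ce^{|v|}(1+x^2)\le C'\Psi(\xi)$. The function $\Gamma$ is continuous and strictly positive.

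{\bf Proof:} Take $K_s^*=Ce^{|V_s|/18}\big(1+\int_s^\infty|V_t|e^{-r(t-s)/2}dt\big)$. The bounds follow from \eqref{lyap}. For fixed $W$ the solution of \eqref{model} is continuous in $(\theta,\xi)$, so uniform integrability gives the continuity assertions. If $\Gamma(\theta)=0$, then $K\equiv0$ almost surely for the stationary process. The integrals in \eqref{K} are $C^1$ in $s$, so this contradicts lemma 1 with $p_0=1$.\halmos

\medskip
{\bf Lemma 4:} Let $(\cF_t)$ be the filtration of $\X$, let $\chi$ be adapted with $|\chi|\le1$, and let $g_t$ be deterministic functions with $|g_t|\le\Psi$. For $p\ge2$ and every interval $A$ of length $|A|\ge1$,
$$
\Big\|\int_A\big(K_t^2-\gamma_\theta(\X_t)\big)\chi_t\,dt\Big\|_p+\Big\|\int_A\big(g_t(\X_t)-\mu_\theta(g_t)\big)dt\Big\|_p\le C_p\sqrt{|A|}\;.
$$

{\bf Proof:} This is the mixingale argument of McLeish \cite{McL}. Let $Z_k$ be either integral, taken over $A\cap[k,k+1]$. The first integrand has conditional mean zero given $\cF_t$, and the second is adapted. By lemmas 2 and 3, for some $\kappa'>0$,
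$$
|EZ_k|\le Ce^{-\kappa'k},\qquad \big\|E(Z_k|\cF_{k+i})-E(Z_k|\cF_{k+i-1})\big\|_p\le C_pe^{-\kappa'|i|}\quad(i>-k).
$$
For each $i$ apply Burkholder's inequality to the sum over $k$, and then sum over $i$.\halmos

\section{The model of sequential readings}

A \emph{design with $N$ readings} is given by measurable functions $\delta_i>0$ through
$$
t_0=0,\qquad t_{i+1}=t_i+\delta_i(V_{t_1},\dots,V_{t_i}),\quad 0\le i<N .
$$
An estimator is a measurable function of $V_{t_1},\dots,V_{t_N}$. A design which stops earlier can be filled up with readings that are ignored. A loss $L:\R\to[0,\infty)$ is subconvex if it is even and nondecreasing on $[0,\infty)$.

We use the following notation for bounds. Let
$$
\Xi_N:=\log N+\sup_{t\le N^2}\big(\Psi(\X_t)+K_t^*\big)+\sup_{s<t\le N^2,\;t-s\le1}\frac{|V_t-V_s|}{(t-s)^{1/3}}\;.
$$
The corresponding suprema over unit intervals are bounded in every $L^p$, so $\|\Xi_N\|_p=N^{o(1)}$ for every $p$. We write $a\lesssim b$ if $|a|\le C\,\Xi_N^C\,b$ with a constant $C$ that does not depend on $N$, on time or on the design.

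\subsection{Likelihoods and shifts between the readings}

Consider a sequential design with finitely many readings whose last reading is at time $n$. Here $n$ is deterministic, or bounded and determined by earlier readings. Let $\cD$ be the $\sigma$-field of the readings, $\bar V$ their linear interpolation, and $B:=V-\bar V$. Let $\Delta(t)$ be the length of the gap $[t_i,t_{i+1})$ which contains $t$. Note that $\Delta(t)$ is $\cF_t$-measurable.

On this gap put $\wh K_t:=K_{t_i}^n[\bar V]$, which is $\cD$-measurable. If $n\le N^2$ and all gaps are at most $\bar\Delta\le1$, then $r_j\ge r$ and \eqref{K} give
\begin{equation}\label{Khat}
|B_t|+|u[\bar V](t)-u(t)|+|\wh K_t-K_t^n|\lesssim\bar\Delta^{1/3}.
\end{equation}

Each gap is chosen at its left endpoint. Hence under Wiener measure, given $\cD$, the pieces of $B$ are independent Brownian bridges with variance parameter $c$. Write $E^\circ$ for this conditional expectation. For fixed $\tau$, the likelihood of the readings is $\Lambda(\vth):=E^\circ e^{\ell_{(\vth,\tau)}}$.

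Call a random function $\phi$ a \emph{shift} if on each gap it is a multiple of $(t-t_i)(t_{i+1}-t)$, with a coefficient that depends only on $\cD$ and on the path of $V$ up to time $t_i$. For a shift we define pathwise $\int\dot\phi\,dV:=-\sum_i\int_{t_i}^{t_{i+1}}\ddot\phi\,B\,dt$.

\medskip
{\bf Lemma 5:} For every shift $\phi$ and every $h\in\R$ we have $\Lambda(\vth+h)/\Lambda(\vth)=E_\theta\big(e^{\lambda(h,\phi)}\,|\,\cD\big)$, where
\begin{equation}\label{lambda}
-2c\,\lambda(h,\phi)=2\int\dot\phi\,dV+\int_0^n\dot\phi^2\,dt+\tau^2\int_0^n(2X_tx_t+x_t^2)\,dt+\mathcal R(h,\phi).
\end{equation}
Here $x_t:=Y_t[V+\phi]-Y_t[V]-ht$, and $\mathcal R(h,\phi)$ is the change in the last three terms of \eqref{density} when $(\vth,V)$ is replaced by $(\vth+h,V+\phi)$.

{\bf Proof:} Given $\cD$, apply the Cameron-Martin formula to one bridge at a time, beginning with the last. This yields
$$
\Lambda(\vth+h)=E^\circ\exp\Big(\ell_{(\vth+h,\tau)}(V+\phi)-\frac1c\int\dot\phi\,dV-\frac1{2c}\int\dot\phi^2\Big).
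$$
Now use \eqref{density} and Bayes' formula.\halmos

\subsection{A deterministic allocation problem}

In sections 3.2 and 3.3 we fix $\theta$ and write $\Gamma=\Gamma(\theta)$, $I=I(\theta)$ and
$$
\nu:=\lceil\log N\rceil,\qquad m:=\lceil N^{1/10}\rceil,\qquad J:=\lceil N\nu^2/m\rceil,\qquad n:=Jm .
$$
We will divide $[0,n]$ into $J$ blocks of length $m$. In the next lemma, $d_j$ stands for the charge which a shift adds in block $j$, and $z_j$ for the resulting displacement of $X$, both per unit change of $\vth$.

\medskip
{\bf Lemma 6:} Let $N_1,\dots,N_J\ge1$ satisfy $\sum N_j\le N+J$, and put $s_j:=12N_j^2/(\Gamma m^3)$. With $z_0=0$ and $d_j:=z_j-z_{j-1}+m$, let $z_1,\dots,z_J$ minimize
$$
S:=\sum_{j=1}^J\big(s_jd_j^2+\tau^2m\,z_j^2\big).
$$
Then, uniformly in $(N_j)$,
$$
S\le(1+o(1))\,c\,I\,N^{3/2},\qquad d_j\ge0,\qquad\sum d_j\le n,\qquad\sum d_j^3=O(N^{3/2}).
$$

{\bf Proof:} 1) Put $w_j:=s_jd_j$, $w_0:=w_1$ and $w_{J+1}:=0$. The conditions for a minimum are $\tau^2mz_j=w_{j+1}-w_j$. Hence
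$$
w_j/s_j=m+(w_{j+1}-2w_j+w_{j-1})/(\tau^2m),
$$
which excludes a negative minimum of $w$. So $w_j\ge0$, $d_j\ge0$, $z_J\le0$ and $\sum d_j=n+z_J\le n$. Summation by parts gives $S=m\sum w_j$.

Put $D:=m^{-1}\sum(w_{j+1}-w_j)^2$ and $Q:=m\sum w_j^{2/3}$. By H\"older's inequality,
\begin{equation}\label{DQ}
S=\frac D{\tau^2}+\sum\frac{w_j^2}{s_j}\;\ge\;\frac D{\tau^2}+\frac{\Gamma\,Q^3}{12(N+J)^2}\;.
\end{equation}

2) We adapt Sz.-Nagy's argument \cite{Nagy}. We may assume $S\ge cIN^{3/2}$. Write $\max w_j=y^3$. From $S\le yQ$ and \eqref{DQ} we get $y^3\ge S^2/(CN^2)$, while $|w_{j+1}-w_j|\le\tau\sqrt{mS}$. So the sequence $w_j/y^3$ passes from $1$ to $0$ in steps of size $O(\sqrt m\,N^{-1/4})=o(1)$. Since $\int_0^1\sqrt{t^{2/3}-t}\,dt=\frac{32}{105}$, it follows that
$$
(1-o(1))\,\tfrac{32}{105}\,y^4\;\le\;\sum|w_{j+1}-w_j|\sqrt{w_j^{2/3}-w_j/y}\;\le\;\sqrt{D\,(Q-S/y)}\;.
$$
Thus $S\le Qy-(1-o(1))(\frac{32}{105})^2y^9/D$. Maximizing over $y$ gives
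$$
S^8\le(1+o(1))\,(\tfrac89)^8(\tfrac{35}{32})^2\,Q^9D .
$$
By \eqref{DQ} and the inequality of the means, $Q^9D\le\frac{27}{256}S^4\tau^2\big(12(N+J)^2/\Gamma\big)^3$. As $J=o(N)$, we obtain $S\le(1+o(1))\frac{8\sqrt{105}}{27}\sqrt\tau\,\Gamma^{-3/4}N^{3/2}$.

3) If $z_j\ge z_{j-1}$, then $z_j^3-z_{j-1}^3\ge\frac14(z_j-z_{j-1})^3$. Otherwise $z_j^3-z_{j-1}^3\ge-\frac32m(z_j^2+z_{j-1}^2)$, because $d_j\ge0$. Summing and using $z_J\le0$, we find $\sum(z_j-z_{j-1})_+^3\le12m\sum z_j^2\le12S/\tau^2$. Since $Jm^3=o(N^{3/2})$, the last assertion follows.\halmos

\subsection{The lower bound}

Take a design with $N$ readings and all gaps at most $\nu^2$, and add readings at all multiples of $1/m$ in $(0,n]$. The result is again a sequential design. We call it a \emph{completed} design.

\medskip
{\bf Proposition 1:} Let $\vth_N\to\vth$, $\eta>0$, $I'>I$ and $h_N:=\eta N^{-3/4}$. For every sequence of completed designs, the inequality
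\begin{equation}\label{convex}
\Lambda(\vth_N+h_N)\,\Lambda(\vth_N-h_N)\;\ge\;e^{-\eta^2I'}\Lambda(\vth_N)^2
\end{equation}
holds with probability tending to one under $(\vth_N,\tau)$.

{\bf Proof:} The shifts below are defined for all paths. The estimates hold on an event of probability tending to one, on which $\Xi_N=N^{o(1)}$. We call a term negligible if it is smaller than every power of $1/N$, and we omit such terms from the bounds.

Let $R_j$ be the number of gaps in the $j$-th block $((j-1)m,jm]$, and let $N_j-1$ be the number of original readings in it. Then $m^2\le R_j\le N_j+m^2$.

1) \emph{A shift whose estimated charge is one.} Let $A$ be an interval with integer endpoints in block $j$, with $|A|\ge m/\nu^3$. Put
$$
\rho:=R_j/|A|,\qquad \chi_t:=\min(\rho\Delta(t),\nu)^2,\qquad G_A:=\int_A\wh K_t^2\chi_t\,dt .
$$
For each fixed value of $R_j$ the process $\chi$ is adapted. There are polynomially many intervals $A$ and values of $R_j$. So lemma 4 with large $p$, lemma 3 and \eqref{Khat} show that, simultaneously for all $A$ and with $\gamma=\gamma_{(\vth_N,\tau)}$,
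$$
G_A=\int_A\gamma(\X_t)\chi_t\,dt+o(|A|),\qquad\int_A\gamma(\X_t)^{1/3}dt=(\Gamma^{1/3}+o(1))|A| .
$$
The integral $\int_Adt/\Delta(t)$ counts the gaps in $A$, so $\int_A\chi^{-1/2}\le(1+1/\nu)|A|$. H\"older's inequality $(\int\gamma^{1/3})^3\le(\int\gamma\chi)(\int\chi^{-1/2})^2$ now gives
\begin{equation}\label{gain}
G_A\ge(1-o(1))\,\Gamma\,|A| .
\end{equation}
Define $\psi_A:=0$ outside $A$ or if $G_A=0$. Otherwise put, on each gap in $A$,
$$
\psi_A(t):=\frac{6\wh K_t\chi_t}{G_A}\;\frac{(t-t_i)(t_{i+1}-t)}{\Delta(t)^2}\;.
$$
Then $\int\wh K\psi_A=1$, and
\begin{equation}\label{psi}
\psi_A\lesssim\frac1m,\qquad\int\dot\psi_A^2\le(1+o(1))\frac{12R_j^2}{\Gamma|A|^3},\qquad\int\dot\psi_A\,dV\lesssim\Big(\frac{R_j}m\Big)^{5/3}.
\end{equation}
For the second bound, $\chi\le\rho^2\Delta^2$ gives $\int\dot\psi_A^2\le12\rho^2/G_A$. For the third, each of the at most $R_j$ gaps contributes $\lesssim\chi\Delta^{-2/3}/m\lesssim\rho^{2/3}/m$.

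2) \emph{A shift whose true charge is one.} Errors in $\wh K$ would accumulate over $[0,n]$, so we correct them using the hidden past. Let $|A|\ge m/\nu$. Divide $A$ into intervals $A^0,\dots,A^\nu$, each followed by a pause. All pauses and $A^1,\dots,A^\nu$ have length $\lceil m/\nu^3\rceil$, so $|A^0|\sim|A|$. Let $e_k$ be the end of the pause after $A^k$, and put
$$
\varphi_A:=\sum_{k=0}^\nu c_k\psi_{A^k},\qquad c_0:=1,\qquad c_{k+1}:=c_k\Big(1-\int K_s^{e_k}\psi_{A^k}(s)\,ds\Big).
$$
The coefficient $c_{k+1}$ depends only on $\cD$ and the path up to $e_k$, so $\varphi_A$ is a shift. By \eqref{Khat} and lemma 3, $c_{k+1}\lesssim m^{-1/3}|c_k|$. Hence $\varphi_A$ also satisfies \eqref{psi}, and $c_{\nu+1}$ is negligible. For $s\in A^k$ and $t\ge e_k$ the difference $K_s^t-K_s^{e_k}$ is negligible. Telescoping gives, up to a negligible term,
\begin{equation}\label{unit}
\int K_s^t\,\varphi_A(s)\,ds=1\qquad\text{for all } t\ge\sup A .
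\end{equation}

3) \emph{The deformation.} Take $z_j$ and $d_j$ from lemma 6; they are $\cD$-measurable. Split block $j$ into a first part $A_j$ and a last part $\wt A_j$ of length $\lceil m/\nu\rceil$. Define
$$
\phi:=\sum_jd_j\varphi_{A_j},\qquad
q_j:=\frac12\int_{A_j}\partial_h^2\big|_{h=0}F(V+h\phi,u[V+h\phi])\,dt,\qquad
\wt\phi:=-\sum_jq_j\varphi_{\wt A_j}.
$$
Then $\phi^h:=h\phi+h^2\wt\phi$ is a shift. Its second part cancels the second order effect of the first.

Put $a_t:=d_j/m$ on block $j$. Lemma 6 gives $\int a\le n$ and, with Cauchy-Schwarz,
\begin{equation}\label{a}
\sup a\lesssim N^{0.4},\qquad\int a^2\lesssim N^{1.15},\qquad\int a^3\lesssim N^{1.3},\qquad\int a^4\lesssim N^{1.7}.
\end{equation}
Put $\mathcal E:=\sum12R_j^2d_j^2/(\Gamma m^3)$. We have $R_j\le N_j+m^2$ and $m\sum d_j^2=m^2\int a^2\lesssim N^{1.35}$. So \eqref{psi} and Minkowski's inequality yield
\begin{equation}\label{energy}
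\int\dot\phi^2\le(1+o(1))\,\mathcal E,\qquad\mathcal E\le\sum s_jd_j^2+o(N^{3/2})=O(N^{3/2}).
\end{equation}

4) \emph{Expansion in $h$.} Let $|h|\le h_N$, and first let $V^h=V+h\phi$. Then $|V^h-V|\le1$ and $\partial_h^kV^h\lesssim a^k$ for $1\le k\le4$. Each component of $\partial_h^ku[V^h]$ solves a linear equation with damping at least $r$. By induction on $k$ its source term is $\lesssim a^k$. The source vanishes during the pauses, so what is carried across a pause is negligible. Hence
\begin{equation}\label{deriv}
\partial_h^kF(V^h,u[V^h])\lesssim a^k,\qquad\partial_h^2H_{\vth_N+h}(V^h,u[V^h])\lesssim1+a^2 .
\end{equation}
In particular $q_j\lesssim d_j^2/m$ and $\wt\phi\lesssim a^2$, and the integrand defining $q_j$ is negligible on $\wt A_j$. The same argument now proves \eqref{deriv} for $V^h=V+\phi^h$.

Let $x^h$ be the function $x$ of lemma 5 for $(h,\phi^h)$, with Taylor coefficients $x^{(1)},x^{(2)}$ at $h=0$. By \eqref{K}, \eqref{unit} and the choice of $q_j$, we have $x^{(1)}_{jm}=z_j$ and $x^{(2)}_{jm}=0$ up to negligible terms. So \eqref{deriv} gives, on block $j$,
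$$
x^{(1)}-z_j\lesssim m(1+a),\qquad x^{(2)}\lesssim ma^2,\qquad\partial_h^kx^h\lesssim\int_0^na^k\quad(k=3,4).
$$
With \eqref{a} we conclude that
\begin{align*}
\int(x^{(1)})^2&=m\sum z_j^2+o(N^{3/2}),\\
\int(x^h-hx^{(1)})^2&\lesssim h^4m^2\!\int a^4+nh^6\Big(\int a^3\Big)^2\lesssim N^{-0.9},\\
\int|X|\,|x^h+x^{-h}|&\lesssim h^2m\int a^2+nh^4\!\int a^4\lesssim N^{-0.25}.
\end{align*}

5) \emph{The second difference.} Take $h=h_N$ and write $\lambda_\pm:=\lambda(\pm h,\phi^{\pm h})$. In the sum of the two expressions \eqref{lambda}, the terms $\pm2h\int\dot\phi\,dV$ cancel. The functions $\phi$ and $\wt\phi$ have disjoint supports. By \eqref{psi} and $R_j/m\ge m$,
$$
h^4\int\dot{\wt\phi}{}^{\,2}\lesssim h^4(\sup a)^2\mathcal E\lesssim N^{-0.7},\qquad
h^2\int\dot{\wt\phi}\,dV\lesssim h^2\sum\frac{d_j^2}m\Big(\frac{R_j}m\Big)^{5/3}\lesssim m^{-1/3}.
$$
It remains to treat $\mathcal R$. The second difference of $\int H$ is $\lesssim h^2\int(1+a^2)\lesssim N^{-0.35}$. From $\tau^2mz_J^2\le S$ we get $x_n^{\pm h}\lesssim m^{-1/2}$, which controls the term $\tau X_n^2$. The change in $\Phi(V_n,u(n))$ is negligible, and the term linear in $\vth$ cancels. Altogether, by \eqref{energy} and lemma 6,
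$$
-(\lambda_++\lambda_-)=\frac{h^2}c\Big(\int\dot\phi^2+\tau^2m\sum z_j^2\Big)+o(1)\;\le\;\frac{h^2}c\,S+o(1)\;\le\;\eta^2I+o(1).
$$
By lemma 5 and Cauchy-Schwarz,
$$
\frac{\sqrt{\Lambda(\vth_N+h)\Lambda(\vth_N-h)}}{\Lambda(\vth_N)}\;\ge\;E\big(e^{(\lambda_++\lambda_-)/2}\,\big|\,\cD\big).
$$
The conditional probability given $\cD$ of the event on which we worked tends to one in probability. This proves \eqref{convex}.\halmos

\medskip
{\bf Theorem 1:} In the model \eqref{model} with known $c$ and known starting point, the bound \eqref{bound} holds for every $\theta\in\Theta$ and every continuous, bounded and subconvex loss. Designs and estimators may depend on $\theta$.

{\bf Proof:} Fix a sequence of designs and estimators.

1) Replace each $\delta_i$ by $\min(\delta_i,\nu^2)$ and keep the estimator as a function of the readings. By lemma 2, the transition law of $\X$ from one reading to the next changes by at most $C\Psi e^{-\kappa\nu^2}$ in total variation. Coupling step by step, the law of all readings changes by at most
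$$
CNe^{-\kappa\nu^2}E\sup_{t\le N\nu^2}\Psi(\X_t)\longrightarrow0,
$$
locally uniformly in the parameter. Additional readings can be ignored by the estimator. So we may assume that the designs are completed.

2) Fix $\eta>0$ and $I'>I$. For $i\in\mathbb Z$ let $P_i$ and $\Lambda_i$ be the law and the likelihood of the readings at $\vth+i\eta N^{-3/4}$. By \eqref{convex} and Cauchy-Schwarz, $P_i(\cdot)\le C\sqrt{P_{i\pm1}(\cdot)}+o(1)$. So these laws are mutually contiguous. Hence, with probability tending to one under each of them,
\begin{equation}\label{cvx}
i\mapsto\log\Lambda_i+I'\eta^2i^2/2
\end{equation}
is convex on any given finite range of $i$.

3) Fix $y>0$ and put $\zeta:=N^{3/4}(\vth^*-\vth)$. Choose a set $A$ of $k:=\lfloor2y/\eta\rfloor+2$ consecutive integers which contains all $i$ with $|\zeta-i\eta|\le y$. Let $A^+$ be $A$ enlarged by $M_0\ge1$ integers on each side. Choose $b$ and $b'$ such that $g_i:=b'e^{-I'(i\eta-b)^2/2}$ equals $\Lambda_i$ at both ends of $A$. If \eqref{cvx} is convex on $A^+$, then $\Lambda_i\le g_i$ on $A$ and $\Lambda_i\ge g_i$ on $A^+\setminus A$. Therefore
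$$
\sum_A\Lambda_i\le p\sum_{A^+}\Lambda_i,\qquad p:=\sup_{b\in\R}\frac{\sum_Ae^{-I'(i\eta-b)^2/2}}{\sum_{A^+}e^{-I'(i\eta-b)^2/2}}\;.
$$
The constant $p$ does not depend on the position of $A$. Integrating over the readings, we get for every $M$
$$
\limsup_{N\to\infty}\frac1{2M+1}\sum_{|i|\le M}P_i(|\zeta-i\eta|\le y)\le p\;\frac{2(M+M_0+k)+1}{2M+1}\;.
$$
The ratio defining $p$ vanishes as $|b|\to\infty$ and decreases in $M_0$. By Dini's theorem we may replace $A^+$ by $\mathbb Z$ in the limit $M_0\to\infty$. If we let $M\to\infty$, $M_0\to\infty$ and $\eta\to0$ in this order, the right hand side thus tends to $\cN(0,1/I')([-y,y])$.

Finally, approximate $L-L(0)$ from below by finite positive combinations of the functions $1_{\{|\cdot|>y\}}$, bound the maximal risk below by the average over $|i|\le M$, and let $I'\downarrow I$.\halmos

\subsection{A design and an estimator for $\vth$}

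Put
\begin{equation}\label{T}
T=T(\theta):=\sqrt{35/3}\;\tau^{-1/2}\,\Gamma(\theta)^{-1/4},\qquad\text{so that}\qquad c\,I(\theta)=\tfrac8{105}\,\tau^2T^3 .
\end{equation}
Parametrize $[0,T]$ by $s=T(3q-q^3)/2$, $0\le q\le1$, and define
$$
\rho^*(s):=\frac{35}{24T}(1-q^2)^2,\qquad w^*(s):=\frac{\tau^2T^2}8(1-q^2)^3,
$$
with $\rho^*=0$ beyond $T$. Direct integration over $[0,T]$ gives
\begin{equation}\label{extremal}
\int\rho^*=1,\qquad\int w^*=cI,\qquad\frac1{\tau^2}\int(\dot w^*)^2=\frac{cI}4,\qquad\frac\Gamma{12}\int\Big(\frac{w^*}{\rho^*}\Big)^2=\frac{3cI}4 .
\end{equation}
Fix $0<\eps<1/2$ and put
$$
\varrho_\theta(s,\xi):=\frac\eps T+(1-2\eps)\,\rho^*(s)\Big(\frac{\gamma_\theta(\xi)}{\Gamma(\theta)}\Big)^{1/3},\qquad
\sigma_\theta(s):=\frac1{12}\int\frac{\gamma_\theta(\xi)}{\varrho_\theta(s,\xi)^2}\,\mu_\theta(d\xi).
$$
Let $w_\theta$ solve
\begin{equation}\label{ode}
-\tau^{-2}\ddot w+\sigma_\theta w=1,\qquad\dot w(0)=w(T)=0,
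\end{equation}
and put $I_\eps(\theta):=c^{-1}\int_0^Tw_\theta$. All these objects are continuous in $\theta$. The number $cI_\eps$ equals $\int(\tau^{-2}\dot w_\theta^2+\sigma_\theta w_\theta^2)$. It is also the maximum of $\int(2w-\tau^{-2}\dot w^2-\sigma_\theta w^2)$ subject to $w(T)=0$. We have $12\sigma_\theta\le\Gamma/((1-2\eps)\rho^*)^2$. Inserting $w=(1-2\eps)^2w^*$ and using \eqref{extremal}, we find
\begin{equation}\label{Ieps}
I_\eps(\theta)\ge(1-2\eps)^2I(\theta).
\end{equation}

The procedure has three parts. Let $b:=\lceil N^{1/20}\rceil$ and $\bar Y:=Y[\bar V]$.

\emph{Pilot.} Read $V$ on $[0,b^2]$ with mesh $1/\lceil\sqrt N\rceil$. Define $\wt\theta=(\wt\vth,\wt\tau)$ and the horizon $n$ by
$$
\wt\vth:=\frac{\bar Y_{b^2}}{b^2},\qquad\wt\tau:=\frac{c\,b}{2\int_0^b(\bar Y_t-\wt\vth t)^2dt},\qquad n:=T(\wt\theta)\sqrt N .
$$

\emph{Design.} At a reading time $t\ge b^2$, estimate the state by
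$$
\wh\X_t:=\Big(V_t,\;u[\bar V](t),\;\frac1b\int_{t-b}^t\big(\bar Y_t-\bar Y_s-\wt\vth(t-s)\big)ds\Big).
$$
Take the next reading after a gap of length $1/\big(\sqrt N\,\varrho_{\wt\theta}(t/\sqrt N,\wh\X_t)\big)$, or at time $n$ if this comes first. Stop at time $n$.

\emph{Estimator.} With $\omega_t:=w_{\wt\theta}(t/\sqrt N)$ put
$$
\wh\vth_{N,\eps}:=-\int_0^n\dot\omega_t\,E^\circ(Y_t[V])\,dt\;\Big/\int_0^n\omega_t\,dt .
$$
The bridge average $E^\circ$ does not involve $\theta$. If $n\le b^2$, or if more than $N$ readings would be needed, we stop and put $\wh\vth_{N,\eps}:=0$.

\medskip
{\bf Proposition 2:} Under every sequence $\theta_N=(\vth_N,\tau_N)\to\theta\in\Theta$, the rescaled error $Z_N:=N^{3/4}(\wh\vth_{N,\eps}-\vth_N)$ tends in law to $\cN(0,1/I_\eps(\theta))$.

{\bf Proof:} We project $\wt\theta$ onto a compact rectangle around $\theta$ and ignore the limit on the number of readings. Step 1 shows that this changes the procedure only with probability tending to zero. Now $n\le C\sqrt N$, and all gaps are at most $\bar\Delta:=CN^{-1/2}$. The number of readings is finite, since $\wh\X$ is bounded along each path.

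1) By \eqref{Khat}, $(\bar Y-Y)_t-(\bar Y-Y)_s\lesssim(1+|t-s|)N^{-1/6}$. Also
\begin{equation}\label{intX}
\tau_N\int_0^tX_s\,ds=\sqrt c\,W_t-X_t+X_0 .
\end{equation}
It follows that $\wt\vth-\vth_N=O(b^{-2})$ in every $L^p$, and that $\wt\tau\to\tau$ in probability. It also follows that the maximum of $|\wh\X-\X|$ over the readings in a unit interval tends to zero in every $L^p$, uniformly over the intervals after the pilot.

By continuity and the bounds of lemma 3, we may therefore replace $\sqrt N\Delta(t)$ by $1/\varrho_\theta(t/\sqrt N,\X_t)$, and $\wh K$ by $K$, in the following two time averages. Lemma 4 gives, in probability,
\begin{equation}\label{lln}
\frac1N\int_0^n\frac{dt}{\Delta(t)}\to1-\eps,\qquad
\sup_{s\le n/\sqrt N}\Big|\frac{\sqrt N}{12}\int_0^{s\sqrt N}\wh K_t^2\Delta(t)^2dt-\int_0^s\sigma_\theta\Big|\to0 .
\end{equation}
The first integral is the number of readings.

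2) Let $P$ be the law of $V$ on $[0,n]$ under $\theta_N$. Let $P^\circ$ have the same law of the readings, with the gaps filled by independent Brownian bridges. We claim that $P$ is contiguous to $P^\circ$.

The covariance operator of the bridges on $L^2[0,n]$ has norm at most $c\bar\Delta^2$. For a Gaussian measure with covariance of norm at most $\varsigma$, the logarithmic Sobolev inequality \cite{Gro} bounds the relative entropy of a law with density proportional to $e^\ell$ by $\frac\varsigma2$ times the mean of $\|\nabla\ell\|^2$ under that law. Applied conditionally on $\cD$, it shows that the relative entropy of $P$ with respect to $P^\circ$ is at most
$$
\frac{c\bar\Delta^2}2\,E\int_0^n(\nabla_s\ell_{\theta_N})^2\,ds .
$$
Here $\nabla$ is the $L^2$-gradient in directions which vanish at the readings. By \eqref{K}, the first term of \eqref{density} contributes a multiple of $X_s+\int_s^nX_tK_s^t\,dt$. This differs from $K_s\int_s^nX_t\,dt$ by a term $\lesssim1$. The other terms of \eqref{density} contribute $\lesssim1$, because $r_j\ge r$. By \eqref{intX} the gradient is thus $O(N^{1/4})$ in $L^2(P)$, uniformly in $s$. The entropy is $O(N^{-1}\cdot N^{1/2}\cdot N^{1/2})=O(1)$, which implies the claim.

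3) The functional $\mathcal Y:=-\int\dot\omega\,Y[V]\,dt$ has gradient $k_s=-\dot\omega_s-\int_s^n\dot\omega_tK_s^t\,dt$. On each gap put $\wh k:=\omega_{t_i}\wh K$. Since $\omega_n=0$ and $\dot\omega=O(N^{-1/2})$, formula \eqref{K} gives
$$
|k_s-\wh k_s|\le Ce^{C\|V\|_\infty}\Big(\|B\|_\infty+\max_i|V_{t_{i+1}}-V_{t_i}|+N^{-1/2}\Big).
$$
By the Gaussian tails of the bridges, $\sup_sE^\circ(k_s-\wh k_s)^2\to0$ in probability. The Gaussian Poincar\'e inequality yields
$$
E^\circ\Big(\mathcal Y-E^\circ\mathcal Y-\int\wh kB\Big)^2\le c\bar\Delta^2E^\circ\!\int(k-\wh k)^2=o_P(N^{-1/2}).
$$
So the expression in brackets is $o(N^{-1/4})$ in probability under $P^\circ$, and by step 2 also under $P$. Since $\mathcal Y=\vth_N\int\omega-\int\dot\omega X$, we have
\begin{equation}\label{error}
(\wh\vth_{N,\eps}-\vth_N)\int\omega=-\int\dot\omega X-\int\wh kB+o_P(N^{-1/4}).
\end{equation}

4) Let $\phi$ be the shift which equals $\frac N2\wh k\,(t-t_i)(t_{i+1}-t)$ on each gap. Then $|\phi|\le C|\wh K|$ and $\int\dot\phi\,dV=N\int\wh kB$. By \eqref{lln} and \eqref{ode},
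$$
\int\dot\phi^2=N^{3/2}\Big(\int\sigma_\theta w_\theta^2+o_P(1)\Big),\qquad
e_t:=\int_0^tK_s^t\phi_s\,ds-t-\frac{N\dot\omega_t}{\tau_N^2}=o_P(\sqrt N),
$$
uniformly in $t\le n$. Differentiating \eqref{K} in $t$ and using lemmas 2 and 3, we also get $\int|\dot e|=O_P(\sqrt N)$.

By \eqref{intX}, the processes $s\mapsto N^{-1/4}\int_0^{s\sqrt N}X$ are tight in the space of continuous functions. Approximate them by their linear interpolations on a fixed fine grid, and integrate the remainder by parts. This shows $\int Xe=o_P(N^{3/4})$.

Now let $h=\eta N^{-3/4}$ with $\eta\in\R$, and consider \eqref{lambda} for the shift $h\phi$. We have $\mathcal R\lesssim|h|n$ and
$$
x_t-h\big(\phi_t+e_t+N\dot\omega_t/\tau_N^2\big)\lesssim h^2n .
$$
Since $n=O(\sqrt N)$, this gives
\begin{equation}\label{lan}
\lambda(h,h\phi)=\eta\,\Sigma_N-\tfrac12\eta^2I_\eps(\theta)+o_P(1),\qquad
\Sigma_N:=-\frac{N^{1/4}}c\Big(\int\wh kB+\int\dot\omega X\Big).
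\end{equation}
By lemma 5, $Ee^{\lambda(h,h\phi)}=1$. Taking $\eta=\pm1$ shows that $\Sigma_N$ is tight. Then \eqref{error} gives $\Sigma_N=I_\eps Z_N+o_P(1)$.

5) Steps 1--4 apply equally to each sequence $(\vth_N+\eta N^{-3/4},\tau_N)$. Pass to a subsequence along which $Z_N$ has a limit law $\pi_\eta$ under this sequence, for every rational $\eta$. Lemma 5, \eqref{lan} and Fatou's lemma give
$$
\pi_\eta(dz)\ge\exp\big(\eta I_\eps z-\tfrac12\eta^2I_\eps\big)\,\pi_0(dz).
$$
Exchanging the roles of the two parameter sequences gives the reverse inequality. Since $\pi_\eta$ has mass one, $\pi_0$ has the Laplace transform of $\cN(0,1/I_\eps)$.\halmos

\subsection{Efficiency}

{\bf Theorem 2:} In the model \eqref{model} with known $c$ and known starting point, there is a sequence $\eps_N\to0$ such that the procedures of section 3.4 with $\eps=\eps_N$ have the following property. For every $\theta\in\Theta$ and under every sequence $(\vth_N,\tau_N)\to\theta$,
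$$
N^{3/4}\big(\wh\vth_{N,\eps_N}-\vth_N\big)\longrightarrow\cN\big(0,1/I(\theta)\big)\qquad\text{in law.}
$$
In particular \eqref{bound} holds with equality.

{\bf Proof:} Proposition 2, theorem 1 and \eqref{Ieps} give $(1-2\eps)^2I\le I_\eps\le I$. For fixed $\eps$, the convergence in proposition 2 holds along all convergent parameter sequences, and $I_\eps$ is continuous. So it is uniform on compacts, in the bounded Lipschitz distance. Exhaust $\Theta$ by compact rectangles and let $\eps_N$ tend to zero slowly enough.\halmos

\medskip
{\bf Remark 1:} For designs fixed in advance, theorem 1 holds with $\Gamma$ replaced by $\mu_\theta(\gamma_\theta)$. Indeed, in step 1 of proposition 1 the weight $\chi$ is then deterministic. Lemma 4 gives $G_A=\mu_\theta(\gamma_\theta)(1+o(1))\int_A\chi+o(|A|)$, and Jensen's inequality gives $\int_A\chi\ge(1-o(1))|A|$. The proof uses the value of $\Gamma$ only through \eqref{gain}. Thus sequential sampling is strictly better than fixed designs unless $\gamma_\theta$ is $\mu_\theta$-almost surely constant.

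\section{Application: comparison with the continuous record}

The efficient estimator of \cite{H21} has asymptotic variance $3c/(\tau^2n^3)$ when $V$ is recorded continuously up to time $n$. We can now say how many readings such a record is worth for the estimation of $\vth$.

\medskip
{\bf Corollary 1:} Fix $\theta\in\Theta$. Suppose that estimators $\vth_n^*$, based on sequential designs with $N(n)$ readings and of arbitrary duration, satisfy
$$
n^{3/2}(\vth_n^*-\vth_n)\longrightarrow\cN(0,3c/\tau^2)\qquad\text{in law}
$$
under $(\vth_n,\tau)$ whenever $\vth_n=\vth+O(n^{-3/2})$. Then
$$
\liminf_{n\to\infty}\frac{N(n)}{n^2}\;\ge\;\frac{3\,\tau\sqrt{\Gamma(\theta)}}{4\sqrt[3]{35}}\;,
$$
and this constant is attained.

{\bf Proof:} Suppose $N(n)\le An^2$ along a subsequence. Fill the designs up to $\lceil An^2\rceil$ readings. Theorem 1, with a loss that is strictly increasing on $[0,\infty)$, gives $A^{3/2}I(\theta)\ge\tau^2/(3c)$. By \eqref{T} this means $A\ge(35/8)^{2/3}T^{-2}$, which is the stated constant. Theorem 2 shows that it is attained.\halmos

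\medskip
{\bf Remark 2:} The design of theorem 2 stops at a time $n\sim T(\theta)\sqrt N$, although waiting is free. By \eqref{T}, its information $I(\theta)N^{3/2}$ is asymptotically $8/35$ of the information $\tau^2n^3/(3c)$ in a continuous record of the same length. This fraction does not depend on $\vth$, $\tau$ or $c$.

\end{document}
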